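# Constant-Factor Opportunistic Scheduling over Rayleigh Fading Channels: Logarithmic Signalling per Active Link with Linear Rates, Nearly Quadratic in the Worst Case with Shannon Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much signalling is needed in each time slot to come within a constant factor of centralized opportunistic scheduling and power control. The system has $L$ node-disjoint links, arbitrary mean gains, constant noise, and independent Rayleigh fading on all $L^2$ gains. The links know the statistics, share randomness, have unlimited computing power, and signal through a busy tone heard by all. When the rate is linear in the SINR, a universal constant fraction of every centrally achievable rate vector is attained, with no increase in average power, using $O((1+\bar N)\log L)$ one-bit mini-slots on average. Here $\bar N$ is the sum of the links' duty cycles. With Shannon rates, for every fixed fraction and every $\epsilon>0$, some networks require more than $L^{2-\epsilon}$ mini-slots even though $\bar N$ is polylogarithmic. The exponent 2 is optimal. The positive result extends to power efficient routing in multi-hop networks of bounded node degree.

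## 1 Introduction

Opportunistic scheduling pays for its gains with control traffic. The scheduler of Lin and Cruz [1] minimizes average power subject to throughput guarantees, but it reads the whole $L\times L$ gain matrix in every time slot. They propose it as a benchmark for distributed algorithms. This raises the question of how much *channel state information* (CSI) must be exchanged to approach the benchmark.

Two special cases are well understood. Over static channels, optimal throughput is possible without message passing [2]. In a single collision domain with independent fading, splitting finds the best user in a bounded expected number of mini-slots [3]. For general fading networks, the guarantees for greedy scheduling [4] and for carrier sensing at limited speed [5] depend on the topology and the channel statistics.

General results from computer science do not settle the question. Online selection under arbitrary downward-closed constraints admits a logarithmic approximation in random order, and this is nearly optimal for general value distributions [6, 7]. That model also has no fading on the cross gains. The quadratic communication bound for approximating cliques [8] concerns adversarial graphs. In a uniformly random graph, greedy search already finds half of the optimum with few probes [9].

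In this paper we show that, under independent Rayleigh fading, the answer depends sharply on the rate function.

* **Linear rates.** For the rate function used in [10] and in the experiment of [1], $O(\log L)$ mini-slots per active link give a constant fraction of the benchmark on every node-disjoint network (Theorem 2). Bounded-degree multi-hop networks follow (Theorem 3).
* **Shannon rates.** On suitable networks, every constant fraction needs $L^{2-\epsilon}$ mini-slots, so interaction saves almost nothing over reporting the whole matrix. The same holds for linear rates when the fading is truncated (Theorem 4).

The positive result rests on a coincidence between gain and information. A link that accepts only the best fraction $\lambda$ of its Rayleigh states sees a gain of about $\ln(1/\lambda)$. If the links sample the centralized schedule one at a time, their total gain is therefore about the entropy of the schedule. The same entropy limits what the centralized scheduler can gain. Related identities underlie perturbation sampling [11] and functional representation [12]. Serving large weights first is the principle of Rubinstein and Singla [7].

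The negative result also borrows several tools. These are weighted layers tied together by codes [7], the conflict graph of a proof system [13], the list-recovery argument of [14, 15], and the planting argument of [16].

## 2 Notations and System Model

There are $L\ge2$ links. Except in Section 5, no two share a node. The gain from the transmitter of link $k$ to the receiver of link $l$ is
$$G_{kl}=g_{kl}h_{kl},$$
where the means $g_{kl}\ge0$ are arbitrary. The $h_{kl}$ are independent exponential variables of mean one, drawn afresh in each slot. Noise powers are constant. We absorb them and the peak powers into $g$, so the constraints of [1] read as follows.

(**Power Constraints**)
$$0\le P_l\le1 .$$

(**Rate Constraints**)
$$0\le X_l\le R(\gamma_l),\qquad \gamma_l=\frac{G_{ll}P_l}{1+\sum_{k\ne l}G_{kl}P_k}.$$

We always credit link $l$ with $X_l=R(\gamma_l)$. The *linear rate* is $R(\gamma)=\gamma$ and the *Shannon rate* is $R(\gamma)=\ln(1+\gamma)$. Constant bandwidth factors play no role. Entropy $H$ is measured in nats.

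## 3 Signalling Protocols and Achievable Sets of Average Rates

A *centralized policy* chooses $\vec P$ as a possibly randomized function of all the gains. We write $x_l=E(X_l)$ and $p_l=E(P_l)$ for its averages, and $\bar N=\sum_lp_l$.

In a *protocol*, link $l$ knows the statistics, a shared random string, its private coins, and the values $h_{kl},h_{lk}$ for all $k$. A control phase precedes the transmissions. In each of its *mini-slots* every link may emit a tone, and all links learn whether anyone did. The end of the phase is determined by the shared string and the tones heard. Each link then chooses its power.

The *cost* of a protocol is its expected number of mini-slots. Computation is free. The model includes broadcast messages and interactive feedback to a controller, at one mini-slot per bit.

**Lemma 1.** *(Polling) Consider a list of $L^{O(1)}$ yes/no questions, each addressed to one link, whose content depends on the shared string and the earlier answers. If $Y$ answers are yes, the list can be processed in $O((1+Y)\log L)$ mini-slots.*

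*Proof.* At the start and after each yes, every link finds the first remaining question that it would answer yes if all intervening answers were no. The least such index is the next yes. A binary search with tones finds it or shows that there is none. □

**Lemma 2.** *(Weights) Consider a class of protocols closed under time sharing. Suppose that for every $\vec w\ge0$ some member has average rates $\vec y$ with $\vec w\cdot\vec y\ge\kappa\,\vec w\cdot\vec x$. Then for every $\kappa'<\kappa$ some member has $\vec y\ge\kappa'\vec x$.*

*Proof.* Keep only the coordinates with $x_l>0$. The rate vectors of the class form a convex set. If it misses the open set $\{\vec y:y_l>\kappa'x_l\text{ for all }l\}$, separation gives a nonzero $\vec w\ge0$ with $\vec w\cdot\vec y\le\kappa'\vec w\cdot\vec x$ throughout the class. This contradicts the hypothesis. □

**Remark 1.** *For either rate function, cost $O(L^2/\eta)$ gives the fraction $(1+\eta)^{-2}$ of any centralized policy, where $0<\eta\le1$.* Report every $\lfloor\log_{1+\eta}h_{kl}\rfloor$ in signed unary. Resample the matrix given these reports with the shared string, and apply the policy to the sample. The true and sampled SINRs differ by a factor of at most $(1+\eta)^2$, and $R$ is concave with $R(0)=0$.

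## 4 Link Scheduling and Power Control with Linear Rates

We first treat hard conflicts, where the idea is simplest, and then the full model. Both use a standard inequality.

**Lemma 3.** *Let $Y$ be a finite-valued random variable that may depend on $h$. If $E\,e^{F_y(h)}=1$ for every fixed $y$, then $E\,F_Y(h)\le H(Y)$.*

*Proof.* Let $\mu$ be the law of $Y$. By Jensen's inequality,
$$E[F_Y+\ln\mu(Y)]\le\ln E[\mu(Y)e^{F_Y}]\le\ln\sum_y\mu(y)Ee^{F_y}=0.\qquad\square$$

### 4.1 Hard Conflicts

In this subsection only, interference is replaced by an arbitrary fixed family of allowed sets of links. An active link has rate $g_{ll}h_{ll}$.

**Theorem 1.** *For every centralized policy with random active set $S$, there is a protocol of cost $O((1+E|S|)\log L)$ whose active set has the same law as $S$ and whose average rates are at least $0.3\,\vec x$.*

*Proof.* Fix $\vec w\ge0$ and number the links so that $w_lg_{ll}$ is nonincreasing. Poll them in this order. Let $\lambda_l$ be the conditional probability that $l\in S$, given that $S\cap\{1,\dots,l-1\}$ is the set admitted so far. Admit $l$ if $h_{ll}\ge\ln(1/\lambda_l)$. This has probability $\lambda_l$, so the admitted set has the law of $S$.

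Put $S_m=S\cap\{1,\dots,m\}$. The expected sum of $h_{ll}$ over admitted $l\le m$ is
$$A_m=E\sum_{l\le m}\lambda_l\bigl(1+\ln(1/\lambda_l)\bigr)\ \ge\ \max\{E|S_m|,\,H(S_m)\}.$$
Here we used the chain rule and the bound $\lambda+\lambda\ln(1/\lambda)$ on the binary entropy. Lemma 3 with $F_y=\sum_{l\in y}(\frac23h_{ll}-\ln3)$ gives
$$E\sum_{l\in S_m}h_{ll}\le\tfrac32(1+\ln3)A_m\le3.15\,A_m .$$
Summation by parts gives the same ratio for the weighted rates. Lemmas 1 and 2 finish the proof. □

### 4.2 Fading Interference

In the full model, the centralized scheduler can also choose links whose cross gains happen to be small. The protocol must find such fades too. We pay for them out of the same entropy.

**Theorem 2.** *(Achievability) Let $R(\gamma)=\gamma$ and $\kappa=2^{-17}$. For every network of Section 2 and every centralized policy, there is a protocol of cost $O((1+\bar N)\log L)$ in which each link $l$ has average rate at least $\kappa x_l$ and average power at most $p_l$. The constant in the cost is absolute.*

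The proof occupies the rest of this subsection. We fix $\vec w\ge0$ and aim at the hypothesis of Lemma 2.

**Reduction to on/off transmissions.** Given $\vec P$, put each $l$ in a set $S$ independently with probability $P_l$, and let the links of $S$ use peak power. Average powers are unchanged. By Jensen's inequality no average rate decreases.

Remove from $S$ the links with $w_lg_{ll}=0$. After scaling and rounding the weights, at the loss of a factor 2, each remaining $w_lg_{ll}$ is a power of two and is at most 1.

For $l\in S$, let $t_l$ be the largest power of two not exceeding $1+\sum_{k\in S\setminus l}G_{kl}$. Let $S'=\{l\in S:t_l\le L\}$. Define the *class* $j_l\ge0$ of $l\in S'$ by $w_lg_{ll}/t_l=2^{-j_l}$. Then
$$\vec w\cdot\vec x\le\Gamma+\frac1L\,E\sum_{l\in S}w_lG_{ll},\qquad \Gamma:=E\sum_{l\in S'}2^{-j_l}h_{ll}.\tag{1}$$
The second term in (1) is earned by TDMA with no signalling: a uniformly chosen link $l$ transmits with probability $\Pr(l\in S\mid h_{ll})$. It remains to earn a constant fraction of $\Gamma$.

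**Interference prices.** Put $a_{kl}=g_{kl}/t_l$. For $l\in S'$ and $j\ge j_l$ define
$$\mathcal N_{lj}=\{k\in S'\setminus l:\max(j_k,j_l)=j\},\qquad u_{lj}=\sum_{k\in\mathcal N_{lj}}a_{kl}h_{kl},\qquad b_{lj}=u_{lj}+2^{j_l-j}.$$
The *price* $\beta_{lj}$ is the least $\beta\in\{1,2,4,\dots\}$ such that
$$\sum_{k\in\mathcal N_{lj}}\frac{a_{kl}}{1+\beta a_{kl}}\le4b_{lj}.$$
Since $\sum_ju_{lj}<2$, we always have
$$\sum_{j\ge j_l}\sum_{k\in\mathcal N_{lj}}\frac{a_{kl}}{1+\beta_{lj}a_{kl}}\le16.\tag{2}$$

Let $c_{lj}=\sum_{k\in\mathcal N_{lj}}\ln(1+\beta_{lj}a_{kl})$. If $\beta_{lj}>1$, its minimality gives
$$2\beta_{lj}b_{lj}<\sum_{k\in\mathcal N_{lj}}\frac{\beta_{lj}a_{kl}}{1+\beta_{lj}a_{kl}}\le\min(c_{lj},L).$$
Hence in all cases
$$\beta_{lj}u_{lj}\le u_{lj}+\tfrac12c_{lj},\qquad \beta_{lj}\le2^{j-j_l}\min(1+c_{lj},L).\tag{3}$$

Let the *record* $Y_j$ list the links of $S'$ of class at most $j$, their classes, and their prices $\beta_{li}$ for $i\le j$. It takes finitely many values. The record $Y_{-1}$ is empty. Beyond the largest possible class, all prices equal 1. With $l$ ranging over $S'$, define
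$$V=E\sum_l2^{-j_l},\qquad K=E\sum_l\sum_{j\ge j_l}2^{-j}c_{lj},\qquad \mathcal H=\sum_{j\ge0}2^{-j}H(Y_j\mid Y_{j-1}).$$

**Lemma 4.** $\mathcal H\ge\frac12\Gamma+\frac12K-3V$.

*Proof.* For a fixed value $y$ of $Y_j$, regard $u_{li}$ as a function of $h$ and put
$$F_y=\sum_{l:\,j_l\le j}\Bigl[\tfrac12h_{ll}-\ln2+\sum_{i=j_l}^{j}(c_{li}-\beta_{li}u_{li})\Bigr].$$
Each fading variable occurs at most once, so $Ee^{F_y}=1$. Lemma 3, inequality (3) and $\sum_iu_{li}<2$ give
$$H(Y_j)\ge E\sum_{l:\,j_l\le j}\Bigl[\tfrac12h_{ll}-3+\tfrac12\sum_{i=j_l}^jc_{li}\Bigr].$$
Multiply by $2^{-j-1}$ and sum over $j$. □

**Revealing the record.** We expose the record in stages $j=0,1,\dots$. Stage $j$ first exposes the prices $\beta_{lj}$ of the links with $j_l<j$. It then goes through the *items* $(l,j,\beta)$ in a fixed order. Such an item is *true* if $l\in S'$, $j_l=j$ and $\beta_{lj}=\beta$. By (3), at most $L(1+\log_2L)^2$ items are needed in total.

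For each item, let $\lambda$ be the conditional probability that it is true, given the part of the record already exposed. Items with $\lambda=0$ are skipped. Let $\Lambda$ be the sum of the $\lambda$'s of the same link, over all stages, up to and including this item. For $l\in S'$, let $\Lambda_l$ be the value of $\Lambda$ at its true item.

**Lemma 5.** $E\sum_{l\in S'}2^{-j_l}\ln(1/\Lambda_l)\ge\frac12\Gamma+\frac14K-10V$.

*Proof.* The numbers $1/(2\beta)$, $\beta=1,2,4,\dots$, sum to one. By Gibbs' inequality, the prices exposed at the start of stage $j$ have conditional entropy at most $E\sum_{l:j_l<j}\ln(2\beta_{lj})$.

Given the past, an item has entropy at most
$$\lambda\ln\frac1\lambda+\lambda\le\lambda\ln\frac1\Lambda+\lambda\ln(2\beta)+\frac{\Lambda}{2\beta},$$
where we applied $\ln v\le v-1$ to $v=\Lambda/(2\beta\lambda)$. Over the items of link $l$ in stage $j$, the last terms add up to at most the sum of all its $\lambda$'s through stage $j$. That sum has expectation $\Pr(l\in S',\,j_l\le j)$. The chain rule now gives
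$$\mathcal H\le E\sum_l2^{-j_l}\ln\frac1{\Lambda_l}+E\sum_l\sum_{j\ge j_l}2^{-j}\ln(2\beta_{lj})+2V.$$
By (3) and $\ln(1+c)\le1+c/4$,
$$\ln(2\beta_{lj})\le(1+j-j_l)\ln2+1+c_{lj}/4.$$
So the middle term is at most $(4\ln2+2)V+K/4\le5V+K/4$. Apply Lemma 4. □

**The protocol.** The links now build a simulated record from their actual channels. From here on, the symbols $S',j_l,t_l,a_{kl},\beta_{lj},\lambda,\Lambda$ refer to the simulation. The numbers $\Gamma,V,K$ keep their values.

At item $(l,j,\beta)$, the class $j$ determines $t_l$. The *fade test* $\mathcal T$ of this item is the event that, for every link $k$ admitted so far,
$$h_{kl}<\frac1{\beta a_{kl}}\ \text{ if }\beta a_{kl}\ge1,\qquad\text{and}\qquad h_{lk}<\frac1{\beta_{kj}a_{lk}}\ \text{ if }\beta_{kj}a_{lk}\ge1.$$

**Algorithm 1.** *With the shared string, make each link eligible independently with probability $\delta=1/44$. Go through the stages and items in order. Draw the prices at the start of each stage from their conditional law, using the shared string. Treat all items in one of the following two modes.*

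* ***Mode A.*** *Let $\mathcal A$ be the event that all earlier questions put to $l$, with their parameters frozen, have the answer no. Suppose $l$ is eligible and $\Pr(\mathcal T\mid\mathcal A)\ge\lambda$. Choose $z\ge0$ such that*
$$\Pr(\mathcal T,\ h_{ll}\ge z\mid\mathcal A)=\lambda,$$
*and ask $l$ whether $\mathcal T$ holds and $h_{ll}\ge z$. On a yes, the item is true and $l$ is admitted. On a no, the item is false. In all other cases, the shared string makes the item true with probability $\lambda$, and nobody is admitted.*
* ***Mode B.*** *The shared string makes the item true with probability $\lambda$. If it is true and $l$ is eligible, ask $l$ whether $\mathcal T$ holds, and admit it if so.*

*The admitted links transmit at peak power.*

The threshold $z$ exists by continuity. Also, when $\lambda>0$, link $l$ has not been admitted, so no question put to another link has involved a variable with index $l$. Given the public history in Mode A, those variables therefore have their original law conditioned on $\mathcal A$.

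Thus in both modes each item is true with conditional probability exactly $\lambda$. The simulated record has the law of the real one and is independent of the eligibility coins. In particular it satisfies (2), and link $l$ transmits with probability at most $p_l$. Every yes admits a link, so Lemma 1 gives the required cost.

**The rates.** Let $W_A$ and $W_B$ be the values of $E\sum_{l\text{ admitted}}2^{-j_l}h_{ll}$ in the two modes. For $l\in S'$ put
$$d_l=\sum_k\bigl[\ln(1+\beta_{lj_l}a_{kl})+\ln(1+\beta_{kj_l}a_{lk})\bigr],$$
where $k$ ranges over the eligible links whose true item precedes that of $l$. Since $1-e^{-1/v}\ge1/(1+v)$, the test at the true item of $l$ has unconditioned probability $\Pr(\mathcal T)\ge e^{-d_l}$. Each ordered pair of eligible links in $S'$ is charged once, at the later of its two links, so
$$E\sum_{l\in S'\text{ eligible}}2^{-j_l}d_l=\delta^2K.\tag{4}$$

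In Mode A we have $\Pr(\mathcal A^c)\le\Lambda-\lambda$. If a question is asked, then
$$\Pr(\mathcal T)e^{-z}\le\lambda+\Pr(\mathcal A^c)\le\Lambda.$$
If $l$ is eligible but no question is asked, then likewise $\Pr(\mathcal T)\le\Lambda$. So every eligible $l\in S'$ satisfies
$$h_{ll}\mathbf 1\{l\text{ admitted}\}\ge\ln(1/\Lambda_l)-d_l.$$
In Mode B, an eligible $l\in S'$ is admitted with probability at least $1-d_l$, independently of $h_{ll}$. By Lemma 5 and (4),
$$W_A\ge\delta\bigl(\tfrac12\Gamma+\tfrac14K-10V\bigr)-\delta^2K,\qquad W_B\ge\delta V-\delta^2K.$$
As $11\delta=1/4$, we get $W_A+10W_B\ge\Gamma/88$. Hence $\max(W_A,W_B)\ge\Gamma/968$.

It remains to bound the interference. Condition on the shared string, all $h_{ll}$, and all $\min(h_{kl},1)$ with $k\ne l$. These determine the run. For admitted $k\ne l$, let $\beta=\beta_{lj}$ with $j=\max(j_k,j_l)$.

If $\beta a_{kl}\ge1$, the test ensures $a_{kl}h_{kl}<1/\beta$. Otherwise, the conditional mean of $h_{kl}$ is at most 2 by memorylessness. In both cases the conditional mean of $a_{kl}h_{kl}$ is at most $4a_{kl}/(1+\beta a_{kl})$.

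By (2), the conditional mean interference at $l$ is at most $64t_l$. By Jensen's inequality, its conditional mean rate is at least $g_{ll}h_{ll}/(65t_l)$. The better mode therefore has weighted rate at least $\Gamma/62920$.

By (1), the best of the two modes and TDMA earns at least $1/62921$ of $\vec w\cdot\vec x$. After the factor 2 lost in rounding, this fraction still exceeds $2^{-17}$. Lemma 2 completes the proof of Theorem 2. □

**Remark 2.** *A link needs only its own direct gain and its gains to and from the admitted links. The other cross gains need not be measured.*

## 5 Power Efficient Routing

We now let links share nodes, with a peak power constraint at each node. We assume that the gains among any node-disjoint set of links are as in Section 2. This holds, for example, when each pair of nodes has its own independent Rayleigh channel. As in [1], flow $j$ requires throughput $\tilde C_j$, and flow conservation is imposed on average rates.

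**Theorem 3.** *Let the rate be linear, and let each node belong to at most $\Delta$ links. Suppose a centralized policy carries the throughputs $\tilde C_j$ with total average power $P^*$. Then a protocol of cost $O((1+\bar N)\log L)$ carries $\kappa\tilde C_j/(2\Delta-1)$ on the same routes, with total average power at most $P^*/(2\Delta-1)$.*

*Proof.* Greedily partition the links into $2\Delta-1$ node-disjoint sets. Silencing all links outside one set gives a randomized centralized policy for that set, with no smaller rates. Choose a set uniformly with the shared string and apply Theorem 2 to it. Each link gets at least $\kappa/(2\Delta-1)$ of its average rate and uses at most $1/(2\Delta-1)$ of its average power. Discard the excess rate and divide the rest among the flows in the original average proportions. □

In particular, the energy per delivered bit grows by at most the universal factor $1/\kappa$.

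## 6 Examples Requiring Nearly Quadratic Signalling

**Theorem 4.** *(Converse) Consider either*

*(a) the Shannon rate with the gains of Section 2, or*

*(b) the linear rate with truncated gains $G_{kl}=g_{kl}\min(h_{kl},2)$.*

*For all $\epsilon,\theta\in(0,1)$ there are arbitrarily large $L$, a network of $L$ node-disjoint links, and a centralized policy with the following properties. The policy activates at most $(\log L)^{O(1)}$ links in any slot. No protocol of cost at most $L^{2-\epsilon}$ has average rates at least $\theta\vec x$, whatever average powers it uses.*

Constants in this section may depend on $\epsilon$ and $\theta$. The argument of Remark 1 applies to both cases, so the exponent 2 is optimal. We use two published results.

**Fact 1.** *(Condenser with constant seed [17]) For every $\eta>0$ there are an integer $s$ and $\alpha>0$ such that the following holds. For all large $n$ there is a polynomial-time map $\mathrm{Con}:\{0,1\}^n\times[s]\to\{0,1\}^m$ with $m\ge\alpha n$. If $z$ is uniform on any set of at least $2^{\eta n}$ strings and $i$ is independent and uniform, then $\mathrm{Con}(z,i)$ is within total variation distance $\eta$ of a law whose atoms are at most $2^{-(1-\eta)m}$.*

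**Fact 2.** *(Proofs of proximity [18], with constant repetition) For every $\zeta>0$ there is a constant $t$ such that every satisfiable Boolean circuit has a polynomially long list of tests. Each test reads at most $t$ bits of a string consisting of an input and auxiliary bits. Every accepted input extends to a string that passes all tests. If a string passes at least a fraction $\zeta$ of the tests, its input part is within relative Hamming distance $\zeta$ of an accepted input.*

### 6.1 The Network

Let $r=\lceil33/\theta\rceil$, $\eta=\epsilon/(32r^3)$ and $\zeta=1/(8r)$. Take $\mathrm{Con}$ from Fact 1. By repeating each seed equally often, assume that $2r$ divides $s$ and $s\ge1/(\alpha\epsilon)$. Let $n\to\infty$ and put
$$q=2^{\lfloor m/r\rfloor},\qquad\Phi=2^{n/(8sr^2)}\le q^{\epsilon/4}.$$
We call $z\in\{0,1\}^n$ a *message*. The initial bits of $\mathrm{Con}(z,i)$ are cut into $r$ *labels* in $[q]$.

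**Lemma 6.** *If $B\subset\{0,1\}^m$ has density at most $2^{-2\eta m}$, then fewer than $2^{\eta n}$ messages satisfy $\mathrm{Con}(z,i)\in B$ for at least $2\eta s$ indices $i$.*

*Proof.* Otherwise take $z$ uniform among these messages. Then $2\eta\le\Pr(\mathrm{Con}(z,i)\in B)\le\eta+2^{-\eta m}$, which is false for large $n$. □

The network has $r$ *levels*. A level consists of *groups*, a group of $s$ *clusters*, and a cluster of $r$ *seats*. A message $z$ for a group prescribes the $r$ labels of $\mathrm{Con}(z,i)$ to the seats of its cluster $i$.

Fix a polynomial-time binary encoding of the labels with relative distance at least $1/4$ and block length between $n$ and $n^{O(1)}$. A Reed–Solomon code concatenated with a Hadamard code will do.

For level $j$, consider the circuit whose input has one block per seat and one message per group. It accepts if every block encodes the label prescribed by its group's message. The blocks make up at least half of the input. Fact 2 supplies tests on a string that we call $O_j$.

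Level 1 has one group. Inductively, level $j$ has one group for each tuple of tests $(\tau_1,\dots,\tau_{j-1})$, where $\tau_i$ is a test on $O_i$. A *view* of this group is an assignment to the bits read by these tests that passes all of them. Each group has between 1 and $2^{tr}$ views.

Each seat contains one link for each pair of a label and a view. A link in level $j$ *claims* that its seat's block in $O_j$ encodes its label, and that the earlier strings agree with its view. Two distinct links *clash* if they share a seat or claim different values for some bit. The mean gains are $g_{ll}=\Phi$ and, for $k\ne l$,
$$g_{kl}=\begin{cases}M&\text{if }k,l\text{ clash},\\ \Phi^3&\text{if they are in one cluster and do not clash},\\0&\text{otherwise.}\end{cases}$$
Choose $M$ so large that all clashing pairs have $G_{kl}\ge L\Phi^2$, except with probability at most $e^{-\Phi}$.

Since $r$ is constant, there are $n^{O(1)}=(\log L)^{O(1)}$ seats, and $L=q^{1+o(1)}$. Give each link a weight equal to the reciprocal of the number of seats in its level. We measure rates in the unit $U=R(\Phi/2)$, which tends to infinity.

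### 6.2 The Centralized Policy

The policy chooses a message for every group, level by level. After finishing level $j$, it extends its messages and encoded labels to a string $O_j$ that passes all tests.

For a new group, the earlier strings fix a view. Each message then specifies one link per seat. Call a cluster *good* for the message if its $r$ specified links have all $h_{ll}\ge1$ and all mutual $h_{kl}\le\Phi^{-3}/r$. The policy takes a message with the most good clusters and activates the specified links of those clusters at peak power. No two active links clash, so each has rate at least $U$.

**Lemma 7.** *The policy has weighted average rate at least $(r/2-o(1))U$.*

*Proof.* Fix a group and its view, which is independent of the fading inside the group. Let $Z(h)$ count the messages for which all $s$ clusters are good. Every message has the same probability of this, namely $\Omega(\Phi^{-3sr^2})$. Hence $EZ\ge2^{n/2}$ for large $n$.

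Choose $z$ uniformly. Obtain $h'$ from $h$ by resampling, within each cluster, the variables among the links of $z$, conditioned on being good. The law of $h'$ has density $Z/EZ$ with respect to that of $h$. Therefore
$$\Pr\bigl(Z(h')<2^{\eta n}\bigr)\le2^{\eta n}/EZ=o(1).$$

Let $B$ consist of the strings that share a label, in the same position, with some $\mathrm{Con}(z,i)$. Its density is at most $sr/q\le2^{-2\eta m}$. If $Z(h')\ge2^{\eta n}$, Lemma 6 gives a message $z'$ that is good in every cluster under $h'$ and shares links with $z$ in fewer than $2\eta s\le s/2$ clusters. Its other clusters are good under $h$ as well.

So each group activates at least half its seats with probability $1-o(1)$. □

### 6.3 Protocols of Subquadratic Cost

Fix a protocol of cost at most $L^{2-\epsilon}$. The *candidate* of a seat is its link of greatest power, with ties broken by index.

A *cell* consists of two seats in one cluster and a label for each. It is *weak* if some two links $k,l$ with these seats and labels have $\min(h_{kl},h_{lk})\le1/\Phi$. The cells of a group are weak independently, with a common probability $p$ satisfying $1/\Phi\le p=O(1/\Phi)$.

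A group is *solved* if there are a message $z$ and $s/r$ clusters with the following property. In each of these clusters, two candidates carry the labels prescribed by $z$ and form a weak cell.

**Lemma 8.** *Each group is solved with probability $o(1)$, uniformly over groups.*

*Proof.* Make the shared string and all fading variables between different clusters public. Regard each cluster as a player holding its internal fading variables and private coins. These inputs are independent.

Replace each mini-slot by steps in which the clusters say in turn whether one of their links emits a tone, stopping at the first yes. At the end, each cluster in turn announces its candidates and which pairs of them form weak cells. Call the resulting transcript $\Pi$.

Each step restricts only the speaker's input. Hence, given the public variables and any prefix of $\Pi$, the inputs remain independent, and the next step changes only the speaker's conditional law. Each mini-slot has at most $L+1$ outcomes, and complete transcripts are prefix-free. Thus
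$$H(\Pi\mid\text{public})\le L^{2-\epsilon}\ln(L+1)+n^{O(1)}=q^{2-\epsilon+o(1)}.\tag{5}$$

Permanently *flag* a cell of the group as soon as its conditional probability of being weak is at least $2p$. At that moment, the relative entropy of its weakness indicator from its prior is at least $(2\ln2-1)p\ge p/3$. Apply data processing to the transcript stopped there. It shows that the indicator has conditional mutual information at least $\frac p3\Pr(\text{the cell is flagged})$ with $\Pi$.

The indicators are independent, so these informations sum to at most the entropy in (5). The expected number of flagged cells is therefore at most $3\Phi\,q^{2-\epsilon+o(1)}\le q^{2-3\epsilon/4+o(1)}$. Call the flagged set *small* while it has at most $q^{2-\epsilon/4}$ cells. By Markov's inequality it stays small with probability $1-o(1)$.

Put $d=s/(2r)$. Fix $2d$ clusters and two seats in each. There are only $O(1)$ such patterns. Each message now specifies $2d$ cells. If a message solves the group with this pattern, all its cells are weak, and the final announcements flag them all.

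Let $\sigma_z$ be the first step at which at least $d$ cells of $z$ are flagged. A step affects only one cluster, so exactly $d$ of them are flagged at $\sigma_z$. Given the history at that step, the other $d$ are all weak with probability at most $(2p)^d$.

Consider the messages for which $\sigma_z$ occurs while the flagged set is small. Let $B\subset\{0,1\}^m$ consist of the strings whose labels match some cell flagged while the set is small. Each cell contributes density $q^{-2}$, so $B$ has density at most $q^{-\epsilon/4}\le2^{-2\eta m}$. Since $d\ge2\eta s$, Lemma 6 shows that there are fewer than $2^{\eta n}$ such messages in every run.

The probability that the flagged set stays small and the group is solved with this pattern is thus at most
$$(2p)^d\sum_z\Pr(\sigma_z\text{ occurs while the flagged set is small})\le(2p)^d\,2^{\eta n}=O\bigl(2^{\eta n-n/(16r^3)}\bigr)=o(1).$$
A union bound over the patterns finishes the proof. □

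*Proof of Theorem 4.* Call the channel *regular* if all $h_{ll}\le\Phi$ and all clashing pairs have $G_{kl}\ge L\Phi^2$. This fails with probability at most $(L+1)e^{-\Phi}$. Every link has rate at most $\Phi h_{ll}$, so by the Cauchy–Schwarz inequality irregular channels contribute $o(1)$ to the weighted average rate. Assume from now on that the channel is regular.

If $k,l$ clash and $P_k\ge P_l$, then $\gamma_l\le1/L$. Call a link, and its seat, *served* if the link has SINR at least 1. Served links are candidates, and no two of them clash. For large $n$, in both (a) and (b), the total rate of a seat is at most
$$2+4U\cdot\mathbf 1\{\text{the seat is served}\}.\tag{6}$$
Two served links $k,l$ in one cluster satisfy $G_{kl}G_{lk}\le G_{kk}G_{ll}\le\Phi^4$. Their mean cross gains are $\Phi^3$, so they form a weak cell.

Extend the claims of the served links to complete strings $O_1,\dots,O_r$. Let $f_j$ be the fraction of served seats in level $j$, and $\phi_j$ the fraction of solved groups. We show that
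$$\sum_jf_j\le4+\sum_j\phi_j.\tag{7}$$
This is clear if all $f_j<1/r$. Otherwise let $j^*$ be the last level with $f_{j^*}\ge1/r$, and take any $i<j^*$.

At least a fraction $1/r$ of the groups in level $j^*$ have a served link. Hence $O_i$ passes at least that fraction of its tests. By Fact 2, its input part is within distance $\zeta$ of an accepted input, which assigns a message to each group of level $i$. The served seats of level $i$ are of three kinds.

1. *Seats whose served label is not the prescribed one.* The code has distance $1/4$ and the blocks form at least half of the input. So these are at most a fraction $8\zeta=1/r$ of the seats.
2. *Correctly labelled seats that are the only such seat in their cluster.* These are at most a fraction $1/r$.
3. *The remaining correctly labelled seats.* In an unsolved group they occupy fewer than $s/r$ clusters. So these are at most a fraction $1/r+\phi_i$.

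Thus $f_i\le3/r+\phi_i$ for $i<j^*$. Also $f_{j^*}\le1$, and $f_i<1/r$ for $i>j^*$. This proves (7).

By (6), (7) and Lemma 8, the protocol has weighted average rate at most $(16+o(1))U$. If it gave every link $\theta x_l$, Lemma 7 would make this rate at least $(\theta r/2-o(1))U\ge(16.5-o(1))U$. This is impossible for large $n$. □

**Remark 3.** *The bound also covers iterative pilot schemes.* Suppose that in each round every link chooses a pilot power described by $L^{o(1)}$ bits and measures the power it receives. Broadcasting these choices simulates a round in $L^{1+o(1)}$ mini-slots. On the networks above, the fraction $\theta$ therefore needs $L^{1-\epsilon-o(1)}$ rounds.

## 7 Conclusions

We have studied the signalling needed to come within a constant factor of the centralized benchmark of [1] under independent Rayleigh fading. With linear rates, a logarithmic number of mini-slots per active link suffices for arbitrary mean gains and bounded node degree. With Shannon rates, or with truncated fading, the worst-case cost has exponent exactly 2.

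The protocol uses the law of the centralized schedule and is not claimed to be computationally efficient. Its constant in the full interference model is small and has not been optimized. The networks in the converse have arbitrary mean gains, and we make no such claim for geometric path loss.
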